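# More Heads or Wider Heads? Tight Bounds on Replacing a Widened Cross-Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Task Embedding (LatTE) spends its auxiliary dimensions either on more attention heads or on wider ones. We determine how many heads of dimension $k$ are needed to replace one cross-attention head widened to dimension $k+w$. Suppose that keys and values are affine in the tokens, positions are not encoded, and error is measured uniformly over bounded contexts of every length. For fixed $k$ and $w$, logit scale $\beta\ge1$ and error $e^{-\lambda}\le 1/2$, the answer is

$$\Theta\left(\left(\frac{\max(\beta,\lambda)}{1+|\log(\beta/\lambda)|}\right)^{w}\right).$$

The lower bound allows unbounded weights, any number of adaptive attention rounds over the fixed context, and an arbitrary readout. One attention layer followed by a feed-forward network attains it. If the heads of one layer are simply summed, error $1/8$ requires $\Omega(\beta^w)$ heads, with a constant independent of $k$. For one layer with bounded values and a polynomially Lipschitz readout, the bound $\Omega((\beta/\log\beta)^w)$ already holds at polynomial context length, even with rotary embeddings.

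## 1 Introduction

LatTE (Lee et al., 2026) adapts a frozen network by appending an auxiliary embedding to each token and enlarging the weight matrices. In the attention module, the new coordinates can form additional heads (LatTE-m) or widen the existing heads (LatTE-w). The two variants have the same parameter count and reach similar accuracy.

On the theoretical side, Theorem 2 of Lee et al. states that LatTE represents every attention matrix produced by LoRA (Hu et al., 2022), provided that the auxiliary embedding is linear in the input. This leaves open how much larger the LatTE class is, and whether the two variants are interchangeable.

Widening raises the rank of a head's logits, which no update to the original weights can do. The increase is very small, however: as little as two dimensions, on a head that may have 128. The known lower bounds on the number of low-rank heads need a large gap in rank and say little here.

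Our question is therefore: *how many heads are a few extra head dimensions worth?* The answer should account for the feed-forward block that follows attention, since that block might reconstruct what the narrow heads missed.

We make three contributions.

1. For affine keys and values, no positional encoding and unrestricted context length, we determine the number of heads up to a factor depending only on $k$ and $w$. The result is tight in logit scale and accuracy simultaneously, for an arbitrary readout. At constant error, each extra dimension is worth a factor $\beta/\log\beta$ in heads.
2. For a single layer with affine keys, we prove two further lower bounds. One covers summed heads and is independent of $k$. The other covers polynomial-length contexts and rotary embeddings, for bounded values and Lipschitz readouts.
3. Under the linearity hypothesis of Lee et al., we exhibit a layer that LatTE-w computes with two extra dimensions per head, while LatTE-m needs $\Omega(\beta^2)$ new heads. For large $\beta$, neither LoRA nor full fine-tuning can approximate it. We also show that nonlinear auxiliary features can beat the bound in the first contribution.

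## 2 Related Works

**Rank versus Head Count.** Bhojanapalli et al. (2020) identify head dimension as a bottleneck, and Sanford et al. (2023) prove dimension lower bounds for a single head. The closest work is Amsel et al. (2024), who show that a sum of low-rank heads needs many terms to approximate nearest-neighbor retrieval. Their bounds hold on average and with only two tokens, and in those respects are stronger than ours. However, the bounds do not grow when the rank gap is fixed, and they do not cover a nonlinear readout. Amsel et al. also show that added depth helps on two-token contexts. Our lower bound applies to a rank gap of one and to every readout.

**Other Attention Separations.** Yu et al. (2025) and Rajaraman et al. (2026) study tasks that require several heads. Our target needs only one. A recent preprint (arXiv:2612.41648) compares convex mixtures of scalar heads with a wider head. Conangla Planes (2026) bounds the error of low-rank updates to a given head.

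**Reconstruction from Projections.** A narrow head sees a projection of the context. Signals invisible to finitely many projections are classical in tomography (Logan, 1975), and polynomials vanishing on the projection directions are a standard tool for ridge functions (Lin and Pinkus, 1993). We borrow both ideas. The additional step is to make the invisible signal dominate the *exponentially tilted* mass of the context, which softmax normalization requires.

We also use the cutoff functions of Hörmander (1983, §1.3) and the classical idea of rational approximation with prescribed poles (Achieser, 1956). The rate $\lambda/\log(\lambda/\beta)$ for $\lambda\gg\beta$ is familiar from polynomial approximation of exponentials (Aggarwal and Alman, 2022).

## 3 Our Results

Fix integers $k,w\ge1$ and put $D=k+w$. A token is a pair $t=(x,v)\in[-1,1]^D\times[-1,1]$, and a context $X$ is a finite nonempty list of tokens. For a query $q\in[-1,1]^D$ and a scale $\beta\ge1$, the **wide head** computes

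$$F_\beta(q,X)=\frac{\sum_j e^{\beta q\cdot x_j}\,v_j}{\sum_j e^{\beta q\cdot x_j}}. \tag{1}$$

A **narrow head** consists of an affine key map $K_h:\mathbb R^{D+1}\to\mathbb R^k$ and an affine value map $V_h$ of any output dimension. Given a probe $u\in\mathbb R^k$, it responds with

$$\sum_j \operatorname{softmax}_j\big(u\cdot K_h(t_j)\big)\,V_h(t_j). \tag{2}$$

Unless stated otherwise, *error* means the supremum of the deviation from (1) over all queries and contexts. All proofs are in Appendix A.

### 3.1 Arbitrary readout

An **$H$-head model** has $H$ narrow heads and runs for a fixed finite number of rounds. In each round it chooses a head and a probe as arbitrary functions of $q$ and the earlier responses. Its output is an arbitrary function of $q$ and all responses.

This covers any stack of cross-attention and feed-forward layers over fixed context embeddings. Here $H$ counts key-value heads over all layers, and query heads are free.

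For $0<\varepsilon\le1/2$, define

$$\lambda=\log\frac1\varepsilon,\qquad \rho=\frac{2\max(\beta,\lambda)}{\min(\beta,\lambda)},\qquad m=\frac{\max(\beta,\lambda)}{\log\rho}.$$

**Theorem 1.** *Let $H^*$ be the least $H$ for which an $H$-head model has error at most $\varepsilon$. With $C=16+2\log_2 w$,*

$$\left(\frac{m}{48D^2}\right)^{w}\le H^*\le (w+1)\big(3\lceil Cm\rceil+1\big)^w.$$

*The upper bound is attained by one attention layer with linear queries and scalar values, followed by a feed-forward network that reads $q$ and the head outputs.*

Since $m\ge0.9$, this gives $H^*=\Theta(m^w)$ for fixed $k$ and $w$. The count is $\Theta((\beta/\log\beta)^w)$ as $\beta\to\infty$ at fixed error, and $\Theta((\lambda/\log\lambda)^w)$ as $\lambda\to\infty$ at fixed scale. Depth and adaptivity save at most a constant factor.

### 3.2 Additive readout

An **additive layer** computes

$$G(q,X)=\sum_{h=1}^H\sum_j\operatorname{softmax}_j\big(u_h(q)\cdot K_h(t_j)\big)\,V_h(q,t_j),$$

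where the keys are affine as before, but $u_h$ and the scalar values $V_h$ are arbitrary functions. This includes standard multi-head attention with its output projection, as well as query-dependent output gates.

**Theorem 2.** *An additive layer with error at most $1/8$ has*

$$H\ge\frac18\left(\frac{\beta}{\sqrt{8w}}\right)^w.$$

*With query-dependent gates, $(w+1)(3\lceil4w\beta\rceil+1)^w$ heads suffice.*

At this error, and for fixed $k$ and $w$, a nonlinear readout therefore saves a factor $\Theta(\log^w\beta)$ over a gated sum.

### 3.3 Short contexts and rotary embeddings

The contexts used above can be very long. Shorter ones suffice when the readout is Lipschitz.

Fix the context length $N$. Let the wide head have logit $\beta(O_jq)\cdot x_j$ at position $j$, where the $O_j$ are any orthogonal matrices. Let narrow head $h$ have logit $u_{h,j}(q)\cdot K_h(t_j)+b_{h,j}(q)$, with $K_h$ affine and $u_{h,j},b_{h,j}$ arbitrary. Both forms include rotary embeddings (Su et al., 2024).

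**Theorem 3.** *In this setting, let the values be any functions of the token with norm at most $1$. Suppose that for each $q$ the readout is $L$-Lipschitz in the head outputs $(o_h)$ under the norm $\sum_h\|o_h\|$. If the error on contexts of length $N\ge\max(2,64LDH)$ is at most $1/2$, then*

$$H\ge\frac12\left(\frac{\beta}{8D\log N}\right)^w.$$

If $L\le\beta^c$ for a fixed $c\ge0$, take $N=\lceil64D\beta^{c+w}\rceil$. Either $H>\beta^w$ or the theorem applies. In both cases $H=\Omega((\beta/\log\beta)^w)$.

### 3.4 Comparison with LoRA and LatTE-m

LatTE replaces a frozen matrix $W$ by $\begin{bmatrix}W&B\\A&C\end{bmatrix}$, acting on a token together with its auxiliary embedding.

Take a frozen cross-attention layer with $H_0$ heads of dimension $k$ and embedding dimension at least $k+3$. Let one head have logit $\beta\sum_{i\le k}q_ix_i$ and value $v$, and let the other heads output zero. LatTE-w with $r=2H_0$ auxiliary dimensions adds two rows to each head. Set $B=C=0$, and let the new rows of $A_Q$ and $A_K$ in the first head read $\beta(q_{k+1},q_{k+2})$ and $(x_{k+1},x_{k+2})$. The layer now computes (1) with $w=2$.

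Suppose the auxiliary embedding is affine in the input. Then LatTE-m with $r$ auxiliary dimensions is an additive layer with $H_0+\lceil r/k\rceil$ narrow heads. LoRA and full fine-tuning give such layers with $H_0$ heads. Theorems 1 and 2 yield the following.

**Corollary.** *For this layer and an affine auxiliary embedding, LatTE-m needs $H_0+\lceil r/k\rceil\ge\beta^2/128$ to match LatTE-w within $1/8$. LoRA of any rank and full fine-tuning fail once $\beta^2>128H_0$. With any readout added, LatTE-m still needs $r=\Omega(\beta^2/\log^2\beta)$ as $\beta\to\infty$ with $k,H_0$ fixed.*

### 3.5 Nonlinear auxiliary embeddings

The affine hypothesis cannot be dropped from Theorem 1. The next statement follows by applying a deterministic version of the positive features of Choromanski et al. (2021) to the $w$ new coordinates.

**Proposition 4.** *Fix $w$ and $\varepsilon$. If the values may be nonlinear functions of the token, then $O(\beta^{w/2})$ heads of dimension $k$ with scalar values, followed by a nonlinear readout, achieve error $\varepsilon$.*

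## 4 Conclusion

For cross-attention with affine keys and values, replacing $w$ extra head dimensions costs $\Theta(m^w)$ heads in the worst case, even with the best possible readout. The two head allocations of LatTE are therefore not interchangeable. At large logit scale, the smallest permitted widening can already take a layer beyond the reach of full fine-tuning.

## Limitations

**Worst-case regime.** The bounds become large only at large logit scale or high accuracy. They do not conflict with the similar benchmark scores of the two variants. The two sides of Theorem 1 differ by a factor that depends on $D$, and we do not bound the size of the feed-forward network.

**Fixed, affine keys.** We do not cover deep self-attention, where keys depend on other tokens. We do not know the optimal exponent for nonlinear features. The upper bound in Theorem 2 uses gates, so we do not claim tightness for ungated sums.

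## Ethics and Broader Impact

This work is theoretical and involves no data or trained models.

## References

- N. I. Achieser. 1956. *Theory of Approximation*. Ungar.
- A. Aggarwal and J. Alman. 2022. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. In *CCC*.
- N. Amsel, G. Yehudai, and J. Bruna. 2024. On the benefits of rank in attention layers. arXiv:2407.16153.
- K. Ball. 1989. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, LNM 1376.
- S. Bhojanapalli, C. Yun, A. S. Rawat, S. J. Reddi, and S. Kumar. 2020. Low-rank bottleneck in multi-head attention models. In *ICML*.
- K. Choromanski et al. 2021. Rethinking attention with Performers. In *ICLR*.
- G. Conangla Planes. 2026. How much rank does LoRA need? Rank-error bounds for Transformer attention. arXiv:2608.26052.
- S. Dasgupta and A. Gupta. 2003. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22.
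- L. Hörmander. 1983. *The Analysis of Linear Partial Differential Operators I*. Springer.
- E. J. Hu et al. 2022. LoRA: Low-rank adaptation of large language models. In *ICLR*.
- J. Lee, S. Song, and D. Gowda. 2026. Latent Task Embedding: Geometric expansion for single-path multi-task PEFT.
- V. Ya. Lin and A. Pinkus. 1993. Fundamentality of ridge functions. *Journal of Approximation Theory*, 75.
- B. F. Logan. 1975. The uncertainty principle in reconstructing functions from projections. *Duke Mathematical Journal*, 42.
- R. Rajaraman, R. Sundaram, and A. Tesfaye. 2026. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- C. Sanford, D. Hsu, and M. Telgarsky. 2023. Representational strengths and limitations of Transformers. In *NeurIPS*.
- P. D. Seymour and T. Zaslavsky. 1984. Averaging sets: A generalization of mean values and spherical designs. *Advances in Mathematics*, 52.
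- J. Su et al. 2024. RoFormer: Enhanced Transformer with rotary position embedding. *Neurocomputing*, 568.
- P. Yu, H. Jiang, Z. Bao, R. Yu, and Q. Li. 2025. The effect of attention head count on Transformer approximation. arXiv:2510.06662.
- The convex hull of scalar softmax attention. Preprint, arXiv:2612.41648.

## A Proof of Theorems

Every logit of narrow head $h$ has the form

$$z\cdot x+\gamma v+\text{const},\qquad z\in U_h,$$

where $U_h\subset\mathbb R^D$ is a fixed subspace containing the rows of the $x$-part of $K_h$. We take $\dim U_h=k$. We may assume $H\ge1$, since a model that ignores the context has error at least $1$.

We write $\theta=\beta q$ and use $|\cdot|$ for the Euclidean norm. Formulas (1) and (2) extend to positive measures on tokens by replacing sums with integrals.

### A.1 Theorem 1, lower bound

*Proof.* Suppose $H<(m/48D^2)^w$. We construct a query and two contexts that the model cannot distinguish, but on which (1) differs by more than $2\varepsilon$.

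**i) A polynomial vanishing on all key spaces.** Put $\ell=\lfloor m/48D\rfloor$, which is at least $1$ because $H\ge1$. A homogeneous polynomial of degree $\ell$ on $\mathbb R^D$ has $\binom{\ell+D-1}{D-1}$ coefficients. Vanishing on one $U_h$ imposes $\binom{\ell+k-1}{k-1}$ linear conditions. The ratio of these numbers is

$$\prod_{i=k}^{D-1}\frac{\ell+i}{i}\ge\left(\frac{\ell+1}{D}\right)^w>H.$$

So some nonzero homogeneous $P$ of degree $\ell$ vanishes on every $U_h$. Let $R=P^2$, of degree $M=2\ell\le m/24D$. Both $R$ and $\nabla R$ vanish on every $U_h$.

**ii) The query.** Let $\theta$ maximize $R$ on the sphere of radius $\beta$, and scale $R$ so that $R(\theta)=1$. Then $q=\theta/\beta$ is an admissible query.

Consider a homogeneous polynomial of degree at most $M$ that is bounded by $A$ on this sphere. Its radial derivative there is at most $MA/\beta$ in absolute value, by Euler's identity. Its tangential derivatives obey the same bound, by Bernstein's inequality for trigonometric polynomials applied on great circles. Partial derivatives are again homogeneous, so iteration gives

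$$|\partial^\alpha R(\theta)|\le b^{|\alpha|},\qquad b=2M/\beta, \tag{3}$$

for every multi-index $\alpha$ of order $|\alpha|$.

**iii) An invisible signal.** Let $a_1,\dots,a_M>0$ sum to $1/2$. Let $\varphi$ be the convolution of the uniform densities on $[-a_i,a_i]$ with a smooth probability density supported in $[-1/2,1/2]$. Then $\varphi$ is a smooth probability density supported in $[-1,1]$. The derivative of the $i$-th uniform factor has total variation $1/a_i$, so

$$\|\varphi^{(j)}\|_1\le(a_1\cdots a_j)^{-1}\qquad(j\le M).$$

Set $\Phi(x)=\prod_i\varphi(x_i)$ and $\sigma=R(-\nabla)\big[e^{-\theta\cdot x}\Phi\big]$. Integration by parts gives

$$\hat\sigma(z):=\int e^{z\cdot x}\sigma(x)\,dx=R(z)\int e^{(z-\theta)\cdot x}\Phi(x)\,dx.$$

Thus $\hat\sigma(\theta)=1$, while $\hat\sigma$ and $\nabla\hat\sigma$ vanish on every $U_h$.

We also have $e^{\theta\cdot x}\sigma=R(\theta-\nabla)\Phi$. Expanding $R$ around $\theta$ and using (3),

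$$\Gamma:=\int e^{\theta\cdot x}|\sigma|\,dx\le\sum_{|\alpha|\le M}b^{|\alpha|}\prod_{i=1}^D\frac{\|\varphi^{(\alpha_i)}\|_1}{\alpha_i!}. \tag{4}$$

**iv) Choosing the widths so that $\Gamma<1/\varepsilon$.**

*Case $\beta\ge\lambda$.* Here $M\le\beta/(24D\log\rho)\le\beta$. Take

$$a_i=\frac1{2S(\lambda+i)},\qquad S=\sum_{i=1}^M\frac1{\lambda+i}\le\log\Big(1+\frac M\lambda\Big)\le\log\rho.$$

Then $2Sb\le1/6D$. By (4), the binomial series and Bernoulli's inequality,

$$\Gamma\le\Bigg(\sum_{j\ge0}\frac{(\lambda+1)\cdots(\lambda+j)}{j!\,(6D)^j}\Bigg)^D=\Big(1-\frac1{6D}\Big)^{-D(\lambda+1)}\le\Big(\frac65\Big)^{\lambda+1}<e^\lambda.$$

The last step uses $\lambda\ge\log2$.

*Case $\lambda>\beta$.* Here $M\le\lambda/(24D\log\rho)$, so $2Db\le\rho/(12\log\rho)\le\rho/2$. Take $a_i=1/2M$. By (4), the multinomial theorem and $\rho\ge2$,

$$\Gamma\le\sum_{j\le M}\frac{(2DbM)^j}{j!}\le(1+2Db)^Me^M\le\rho^{3M}<e^\lambda.$$

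**v) Two indistinguishable measures.** Write $\sigma=\sigma^+-\sigma^-$ for the positive and negative parts. For $\eta>0$, define measures on the token cube by

$$\mu_\pm=\sigma^+dx\otimes\delta_{\pm1}+\sigma^-dx\otimes\delta_{\mp1}+\eta\,dx\,dv.$$

Their difference is $\sigma\,dx\otimes(\delta_1-\delta_{-1})$. If $V$ is affine, the integral of $e^{z\cdot x+\gamma v}V(x,v)$ against this difference is a linear combination of $\hat\sigma(z)$ and the $\partial_i\hat\sigma(z)$. It therefore vanishes for $z\in U_h$. This applies to the numerator and the denominator of (2), so every probe of every head has the same response under $\mu_+$ and $\mu_-$.

The wide head returns $\pm1/(\Gamma+c\eta)$, where $c=\int e^{\theta\cdot x}dx\,dv$. Fix $\eta$ small enough that $1/(\Gamma+c\eta)>\varepsilon$.

**vi) Finite contexts.** We use the theorem of Seymour and Zaslavsky (1984). Given a finite positive measure of full support on a path-connected space, and finitely many continuous integrable functions, there is a finite set on which the average of each function equals its mean under the measure.

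Run the model at $q$ with the responses of $\mu_+$, which are also those of $\mu_-$. It makes finitely many probes. Apply the theorem to each of $\mu_\pm$, with the numerator and denominator integrands of these probes and of (1). This gives contexts $X_\pm$.

By induction on the rounds, the model makes the same probes and receives the same responses on $X_+$ and $X_-$. Its two outputs coincide. But $F_\beta(q,X_+)>\varepsilon$ and $F_\beta(q,X_-)<-\varepsilon$, so its error exceeds $\varepsilon$. ∎

### A.2 Theorem 1, upper bound

Let $n=\lceil Cm\rceil$ and $Y=\{j/n:-n\le j\le2n\}$.

**Lemma.** *For every $y^*\in[-1,1]$ there are real coefficients $(c_y)_{y\in Y}$ with*

$$\Big|1-\sum_{y\in Y}c_y\,e^{s(y-y^*)}\Big|\le\frac{\varepsilon}{8w}\qquad\text{for all }|s|\le2\beta.$$

*Proof.* Write $ny^*=j_0+a$ with $j_0$ an integer and $0\le a<1$. Put $\delta=e^{-4\beta/n}$ and $\zeta=e^{(s-2\beta)/n}\in[\delta,1]$. Let

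$$p(\zeta)=\sum_{j=0}^n\binom aj(\zeta-1)^j.$$

Since $\sum_{j\ge1}|\binom aj|\le1$, we have $|\zeta^a-p(\zeta)|\le(1-\delta)^n$. Hence

$$|1-\zeta^{-a}p(\zeta)|\le\eta:=(1-\delta)^n/\delta.$$

For $0\le j\le n$, the power $\zeta^{j-a}$ is a constant multiple of $e^{s(y-y^*)}$ with $y=(j_0+j)/n\in Y$. So $\zeta^{-a}p(\zeta)$ has the required form.

To bound $\eta$, we use $\log\rho\le\rho^{3/8}$ and $C\ge16$.

- If $\beta\ge\lambda$, then $\delta\ge\rho^{-1/4}$ and $n\ge C\lambda\rho/(2\log\rho)$. So $\log\eta\le\frac14\log\rho-n\delta\le(\frac14-\frac{C\lambda}2)\rho^{3/8}\le1-\frac{C\lambda}2$.
- If $\lambda>\beta$, then $1-\delta\le4\beta/n\le8\log\rho/(C\rho)\le\rho^{-1/2}$. So $\log\eta\le1-\frac n2\log\rho\le1-\frac{C\lambda}2$.

In both cases $\eta\le e\,\varepsilon^{C/2}\le\varepsilon/8w$. ∎

*Proof of the upper bound.*

**i) The heads.** Let $J=\{k,\dots,D\}$, a set of size $w+1$. For each $i\in J$ and $y\in Y^{J\setminus\{i\}}$, create a head with value $v$ and

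$$\text{key }\Big(x_1,\dots,x_{k-1},\;x_i+\sum_{l\in J\setminus\{i\}}y_lx_l\Big),\qquad\text{probe }(\theta_1,\dots,\theta_{k-1},\theta_i).$$

There are $(w+1)(3n+1)^w$ heads.

Given $q$, choose $i\in J$ with $|\theta_i|$ largest, and write $\theta_l=y_l^*\theta_i$ with $|y_l^*|\le1$ for $l\in J\setminus\{i\}$. Head $(i,y)$ has logit $z_y\cdot x$, where

$$(z_y-\theta)\cdot\xi=\sum_{l\in J\setminus\{i\}}\theta_i\xi_l\,(y_l-y_l^*). \tag{5}$$

Apply the lemma in each of these $w$ coordinates with $s=\theta_i\xi_l$, and multiply the results. We obtain coefficients $c_y$ with

$$\Big|1-\sum_yc_y\,e^{(z_y-\theta)\cdot\xi}\Big|\le\Big(1+\frac\varepsilon{8w}\Big)^w-1\le\frac\varepsilon4\qquad\text{for all }\xi\in[-2,2]^D. \tag{6}$$

**ii) The responses nearly determine the target.** Let $\mu,\mu'$ be probability measures on tokens with the same responses at $q$. Define

$$\Delta(z)=\iint(v-v')\,e^{z\cdot(x+x')}\,d\mu\,d\mu',\qquad Z=\iint e^{\theta\cdot(x+x')}\,d\mu\,d\mu'.$$

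Equal responses give $\Delta(z_y)=0$ for all $y$. Using (6) with $\xi=x+x'$, and $|v-v'|\le2$,

$$|F_\beta(q,\mu)-F_\beta(q,\mu')|=\frac{|\Delta(\theta)-\sum_yc_y\Delta(z_y)|}{Z}\le\frac\varepsilon2.$$

**iii) The readout.** Let $\pi(q,\mu)$ list $q$ and all responses. The pairs $\omega=(q,\mu)$ form a compact space under weak convergence, and $\pi$ and $F_\beta$ are continuous on it. By step ii) and compactness, there is $\tau>0$ such that $|\pi(\omega)-\pi(\omega')|\le\tau$ implies $|F_\beta(\omega)-F_\beta(\omega')|\le3\varepsilon/4$. The function

$$\psi(p)=\inf_{\omega'}\Big[F_\beta(\omega')+\frac2\tau|p-\pi(\omega')|\Big]$$

is Lipschitz. Since $|F_\beta|\le1$, it satisfies $F_\beta-3\varepsilon/4\le\psi\circ\pi\le F_\beta$. By universal approximation, a ReLU network approximates $\psi$ within $\varepsilon/4$ on the compact range of $\pi$. ∎

### A.3 Theorem 2

*Proof.*

**i) A one-parameter family of contexts.** Fix $\theta\in[-\beta,\beta]^D$. Give each token $(x,v)\in\{\pm1\}^{D+1}$ the weight $2^{-D-1}e^{-\theta\cdot x}$, and give the token $(0,1)$ the weight $s>0$. The error bound holds for rational weights by repeating tokens, and for these weights by continuity.

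The wide head returns $s/(s+1)$. A head with logit $z\cdot x+\gamma v$ returns a constant plus $c_h/(s+\kappa_h)$, where $c_h$ does not depend on $s$ and

$$\kappa_h=e^{-\gamma}\cosh\gamma\prod_i\cosh(z_i-\theta_i)\ge\tfrac12\cosh|z-\theta|\ge\tfrac14e^{\operatorname{dist}(\theta,U_h)}. \tag{7}$$

Here we used $\cosh a\cosh b\ge\cosh\sqrt{a^2+b^2}$, which follows by comparing power series. The error is therefore

$$E(s)=c_0-\frac1{s+1}-\sum_h\frac{c_h}{s+\kappa_h},\qquad|E(s)|\le\frac18\quad(s>0).$$

**ii) Eliminating the unknown coefficients.** With $\mathrm i$ the imaginary unit, let

$$\mathcal B(y)=\prod_h\frac{y-\mathrm i\sqrt{\kappa_h}}{y+\mathrm i\sqrt{\kappa_h}},$$

which has modulus $1$ on the real line. We claim that $|\mathcal B(\mathrm i)|\le1/2$. This is clear if some $\kappa_h=1$. Otherwise $E(y^2)\mathcal B(y)/(y+\mathrm i)^2$ decays quadratically, and its only pole in the upper half-plane is at $\mathrm i$. The residue there has modulus $|\mathcal B(\mathrm i)|/8$. Hence

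$$\frac\pi4|\mathcal B(\mathrm i)|=\Big|\int_{\mathbb R}\frac{E(y^2)\mathcal B(y)}{(y+\mathrm i)^2}\,dy\Big|\le\frac18\int_{\mathbb R}\frac{dy}{1+y^2}=\frac\pi8,$$

which proves the claim.

Each factor of $|\mathcal B(\mathrm i)|$ lies in $[0,1]$ and is at least $1-2\kappa_h^{-1/2}$. So $\sum_h\kappa_h^{-1/2}\ge1/4$, and (7) gives

$$\sum_he^{-\operatorname{dist}(\theta,U_h)/2}\ge\frac18. \tag{8}$$

**iii) Averaging over queries.** Ball (1989) shows that every section of the unit cube by a subspace of codimension $w$ has volume at most $2^{w/2}$. Parallel sections are no larger, by the Brunn–Minkowski inequality. For $\theta$ uniform on $[-\beta,\beta]^D$, its projection onto $U_h^\perp$ therefore has density at most $(\sqrt2\beta)^{-w}$. Moreover,

$$\int_{\mathbb R^w}e^{-|y|/2}dy\le\int_{\mathbb R^w}e^{-\|y\|_1/(2\sqrt w)}dy=(4\sqrt w)^w.$$

Averaging (8) gives $H(\sqrt{8w}/\beta)^w\ge1/8$.

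**iv) The upper bound.** Use the heads of A.2 with $n=\lceil4w\beta\rceil$. Let the gate keep only the head $(i,y)$ with $y$ nearest to $y^*$. By (5), $\|z_y-\theta\|_1\le w\beta/2n\le1/8$. The derivative of the attention output in $z_l$ is the covariance of $x_l$ and $v$ under the attention weights, which has absolute value at most $1$. So the error is at most $1/8$. ∎

### A.4 Theorem 3

*Proof.* Suppose $H<\frac12(\beta/(8D\log N))^w$. Put $\tau=2\log N/\beta$, so that $\tau<1/4D$.

**i) The query.** For a uniform unit vector $p$ and a subspace $U$ of codimension $w$, Lemma 2.2 of Dasgupta and Gupta (2003) gives

$$\Pr[\operatorname{dist}(p,U)\le a]\le\big(a\sqrt{eD/w}\big)^w.$$

Write $q_j=O_jq$. Call position $j$ *good* if $\operatorname{dist}(q_j,U_h)\ge2\tau\sqrt D$ for all $h$. For a uniform unit query, each position fails to be good with probability at most $H(4\tau D)^w<1/2$. Fix a unit query with at least $N/2$ good positions.

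**ii) A random context.** At each position $j$, independently choose $v_j$ uniformly from $\{\pm1\}$ and set $x_j=-\tau q_j+\xi_j/2$. Here $\xi_j$ is uniform over the $2(D-1)$ signed vectors of an orthonormal basis of $q_j^\perp$. These tokens are admissible, since $|x_j|\le1$.

Let $a_{h,j}$ be the attention weight of head $h$ on position $j$. Let $A_{h,j}$ be the larger of the two weights obtained when token $j$ is replaced by $(0,1)$ or $(0,-1)$. Note that $A_{h,j}$ is independent of the original token $j$.

Let $j$ be good, and let $z\cdot x+\gamma v+\text{const}$ be the logit of head $h$ there. The component of $z$ orthogonal to $q_j$ has length at least $2\tau\sqrt D|z|$. So some choice of $\xi_j$ has $z\cdot\xi_j\ge2\tau|z|$, and then $z\cdot x_j\ge0$. Some choice of $v_j$ has $\gamma v_j=|\gamma|$.

With probability at least $1/4D$, the original token therefore scores at least as high as both replacements. Hence $\mathbb EA_{h,j}\le4D\,\mathbb Ea_{h,j}$. Summing and using $\sum_ja_{h,j}=1$, we find a good position $j$ and a context with

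$$\sum_hA_{h,j}\le8DH/N.$$

**iii) Flipping one value.** Compare the two replacements at this position. Under either one, the output of head $h$ is within $2A_{h,j}$ of its output with position $j$ masked. The two model outputs thus differ by at most $32LDH/N\le1/2$.

In the wide head, the replacement has logit $0$ and every other token has logit $-2\log N$. The replacement receives weight at least $4/5$, so the two targets differ by at least $8/5$. One of the two errors is then at least $(8/5-1/2)/2>1/2$, a contradiction. ∎

### A.5 Proposition 4

*Proof.* For $\delta,A>0$, let $\mathcal G$ consist of the multiples of $\delta/\sqrt\beta$ of absolute value at most $2+A/\sqrt\beta$. For $|s|\le2$, the quantity

$$S(s)=\frac\delta{\sqrt{2\pi}}\sum_{a\in\mathcal G}e^{-\beta(s-a)^2/2}$$

is a Riemann sum of mesh $\delta$ for the standard Gaussian density, over an interval containing $[-A,A]$. So we can fix $\delta$ and $A$, depending only on $w$ and $\varepsilon$, such that any product of $w$ values of $S$ is within $\varepsilon/4$ of $1$. Then $|\mathcal G|=O(\sqrt\beta)$.

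Let $p$ and $y$ be the last $w$ coordinates of $q$ and $x$. For $a\in\mathcal G^w$, put

$$f_a(y)=e^{\beta(a\cdot y-|y|^2/2)},\qquad g_a(p)=\Big(\frac{\delta}{\sqrt{2\pi}}\Big)^w e^{-\beta|p-a|^2/2}.$$

Completing the square gives

$$\sum_ag_a(p)f_a(y)=e^{\beta p\cdot y}\prod_{l=1}^wS(p_l+y_l).$$

For each $a$, use two heads with logit $\beta\sum_{i\le k}q_ix_i$, one with value $vf_a(y)$ and one with value $f_a(y)$. Call their outputs $o_a$ and $o'_a$, and return

$$\frac{\sum_ag_a(p)\,o_a}{\sum_ag_a(p)\,o'_a}.$$

The common softmax normalizer cancels. The result is (1) with each exponential multiplied by a factor within $\varepsilon/4$ of $1$. This changes the output by at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$. ∎
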